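# A Short Proof of Global Convergence for the Modified Armijo, Goldstein and Wolfe Rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shi, Kendricks, Xu and Tang introduced three modified line search rules and proved, by a separate contradiction argument for each, that the normalized directional derivatives tend to zero. We give one direct proof, which bounds the directional derivative at each iteration by the decrease achieved in that iteration. We assume that the objective is continuously differentiable and bounded below, that its gradient is uniformly continuous on the initial level set, and that the search directions are descent directions. For the Armijo rule, the scalars defining the first trial steps must also be bounded above. These assumptions are weaker than the original ones. The same bound gives the decrease estimate for Lipschitz gradients and, under an angle condition, R-linear convergence for twice continuously differentiable, uniformly convex objectives.

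**Keywords:** Unconstrained Minimization; Line Search Method; Global Convergence; Modulus of Continuity

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. To minimize $f$, a line search method starts from $x_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\quad k=0,1,2,\dots. \tag{1}$$

Write $f_k=f(x_k)$ and $g_k=g(x_k)$. Each direction $d_k$ is assumed to be a descent direction, that is,

$$p_k:=-\frac{g_k^Td_k}{\|d_k\|}>0. \tag{2}$$

The task of the step size rule is to force $p_k\to0$. This gives $g_k\to0$ whenever the directions also satisfy the angle condition

$$p_k\ge c\|g_k\|\quad\text{for all }k,\text{ with a fixed }c\in(0,1]. \tag{3}$$

The classical rules of Armijo [2], Goldstein [3] and Wolfe [4] ask for a decrease proportional to $-\alpha_kg_k^Td_k$. Shi, Kendricks, Xu and Tang [1] relaxed this requirement in all three. Their main result [1, Theorems 3.1–3.3] is that $p_k\to0$ still holds if $f$ is bounded below and $g$ is uniformly continuous on an open convex set containing the initial level set. In the Armijo case, they also require the scalars $L_k$ defined below to lie between two positive constants.

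Several short arguments are known for the classical rules. Zoutendijk's proof [5, Theorem 3.2] treats Wolfe steps and needs a Lipschitz gradient. Under uniform continuity, the usual proof extracts a subsequence on which the conclusion fails, shows that its steps tend to zero, and reaches a contradiction rule by rule; see [6, Section 2.5], [7] and [8, Theorem 4.10]. The proofs in [1], which are the only ones we know for the modified rules, follow this pattern.

The closest approach to ours is that of Ortega and Rheinboldt [9, Section 14.2]. They invert the modulus of continuity of $g$ to bound the step length from below, and deduce that the decrease dominates a forcing function of $p_k$. The idea of such a one-step estimate comes from their theory. Our auxiliary point is a relative of the Curry–Altman step discussed there, and we select it as in the proof of Rolle's theorem. The ways we use Wolfe's curvature condition and the last rejected Armijo trial are standard.

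The simplification comes from working with the smaller of the step length and $p_k$. The modified decrease condition bounds this one quantity, and it in turn bounds $p_k$. No subsequences, infinite series or inverse modulus are needed.

Section 2 states the assumptions and the rules. Section 3 proves global convergence, and Section 4 derives the convergence rates. The proofs use only elementary calculus.

## 2. Modified Line Search Rules

Put $\mathcal L=\{x\in\mathbb R^n: f(x)\le f_0\}$. We refer to the following hypotheses.

**(H1)** $f$ is bounded below on $\mathcal L$.

**(H2)** $g$ is uniformly continuous on $\mathcal L$.

**(H3)** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L$.

In [1], the last two are imposed on an open convex set $B\supseteq\mathcal L$, so the hypotheses there imply ours.

We measure steps by their length, writing

$$u_k=d_k/\|d_k\|,\qquad t_k=\alpha_k\|d_k\|.$$

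Then $x_{k+1}=x_k+t_ku_k$ and $p_k=-g_k^Tu_k$. Fix $\sigma\in(0,\tfrac12)$. All three rules test a length $t>0$ by the inequality

$$f_k-f(x_k+tu_k)\ge\sigma t\min\{t/2,\;p_k\}. \tag{4}$$

**Modified Armijo Rule (NA).** Given $\beta\in(0,1)$ and $L_k>0$, the length $t_k$ is the first of the trials $\beta^jp_k/L_k$, $j=0,1,\dots$, that satisfies (4).

**Modified Goldstein Rule (NG).** The length $t_k$ satisfies (4) and

$$f_k-f_{k+1}\le(1-\sigma)t_kp_k. \tag{5}$$

**Modified Wolfe Rule (NW).** Given $\gamma\in(\sigma,1)$, the length $t_k$ satisfies (4) and

$$g_{k+1}^Tu_k\ge-\gamma p_k. \tag{6}$$

These are exactly the rules (10)–(14) of [1] after the substitution $t=\alpha\|d_k\|$.

**Standing assumption.** In every result below, $\{x_k\}$ is an infinite sequence generated by (1), (2) and one of these rules. For (NA), we assume that $L_k\le M_0$ for some constant $M_0$. The lower bound $L_k\ge m_0>0$ of [1] is not needed.

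By (4), $\{f_k\}$ decreases, so all iterates lie in $\mathcal L$.

## 3. Global Convergence

Let $C=\max\{M_0,1/\beta,1/\sigma\}$ for (NA), $C=1/\sigma$ for (NG), and $C=1/(1-\gamma)$ for (NW). In each case $C>1$. For $r\ge0$, define

$$\omega(r)=\sup\{\|g(y)-g(x)\|: x,y\in\mathcal L,\ \|y-x\|\le r\},\qquad \Phi(r)=C\max\{r,\ \omega(Cr)\},$$

allowing the value $+\infty$. Both functions are nondecreasing, and $\Phi(r)\ge r$. Under (H2), $\Phi(r)\to0$ as $r\to0$.

**Lemma 3.1** *For every $k$, $p_k\le\Phi(t_k)$.*

**Proof.** For (NW), inequality (6) gives

$$(1-\gamma)p_k\le(g_{k+1}-g_k)^Tu_k\le\omega(t_k).$$

If (NA) accepts its first trial, then $p_k=L_kt_k\le M_0t_k$. The claim holds in both cases.

In the remaining cases, some $r\in(0,Ct_k]$ satisfies

$$f_k-f(x_k+ru_k)\le(1-\sigma)rp_k. \tag{7}$$

For (NG), take $r=t_k$. For (NA), take the rejected trial $r=t_k/\beta$, whose decrease is less than $\sigma rp_k\le(1-\sigma)rp_k$.

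Set $\psi(s)=f(x_k+su_k)+(1-\sigma)sp_k$. By (7), $\psi(r)\ge\psi(0)$, so $\psi$ attains its minimum over $[0,r]$ at some $\tau<r$. Let $y=x_k+\tau u_k$. Then $f(y)\le\psi(\tau)\le\psi(0)=f_k$, so $y\in\mathcal L$. Since $\tau<r$, minimality also gives $\psi'(\tau)=g(y)^Tu_k+(1-\sigma)p_k\ge0$. Hence

$$\sigma p_k\le(g(y)-g_k)^Tu_k\le\omega(Ct_k).\qquad\square$$

**Theorem 3.1** *For every $k$,*

$$p_k\le\Phi\Big(\sqrt{2(f_k-f_{k+1})/\sigma}\Big). \tag{8}$$

*If (H1) and (H2) hold, then*

$$\lim_{k\to\infty}\frac{-g_k^Td_k}{\|d_k\|}=0. \tag{9}$$

**Proof.** Let $q_k=\min\{t_k,p_k\}$. Since $p_k\le\Phi(t_k)$ and $p_k\le\Phi(p_k)$, we have $p_k\le\Phi(q_k)$. By (4), $f_k-f_{k+1}\ge\sigma q_k^2/2$. This proves (8).

Under (H1), the decreasing sequence $\{f_k\}$ converges, so $f_k-f_{k+1}\to0$. Under (H2), the right side of (8) therefore tends to zero. $\square$

This completes the proof of Theorems 3.1, 3.2 and 3.3 of [1].

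**Remark.** The Armijo proof in [1] applies the mean value theorem between $x_k$ and a rejected trial point. It does not check that the resulting point lies in $B$, and this is not automatic. For example, take $f(x)=x^2/2$, $x_0=1$, $d_0=-1$, $L_0=1/10$, $\beta=1/20$ and $B=(-2,2)$. The rejected point is $-9$ and the mean value point is $-4$. In [8, Assumption 4.6], the same issue is handled by an extra hypothesis on a neighborhood of the level set. It does not arise in Lemma 3.1, because minimizing $\psi$ produces a point of $\mathcal L$.

The next two statements contain Theorem 3.4, Theorem 3.5 and Corollary 3.1 of [1].

**Theorem 3.2** *If (H3) holds, then for every $k\ge0$,*

$$f_k-f_{k+1}\ge\eta_0\,p_k^2,\qquad \eta_0=\frac{\sigma}{2C^2\max\{1,C^2L^2\}}. \tag{10}$$

**Proof.** By (H3), $\Phi(r)\le C\max\{1,CL\}\,r$. Substitute this into (8) and square. $\square$

**Corollary 3.1** *If (H1), (3) and either (H2) or (H3) hold, then $\|g_k\|\to0$.*

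**Proof.** Hypothesis (H3) implies (H2), and $\|g_k\|\le p_k/c\to0$ by (9). $\square$

## 4. Convergence Rate

Estimate (8) gives a rate even when the gradient is not Lipschitz.

**Theorem 4.1** *Suppose that (H1) and (H2) hold, and let $f^*=\inf_{\mathcal L}f$. For every $N\ge1$,*

$$\min_{0\le k<N}p_k\le\Phi\left(\sqrt{\frac{2(f_0-f^*)}{\sigma N}}\right).$$

**Proof.** One of the first $N$ decreases is at most $(f_0-f^*)/N$. Apply (8) to that iteration. $\square$

To recover Theorem 4.1 of [1], we use its hypothesis of uniform convexity.

**(H4)** $f$ is twice continuously differentiable, and there is $m>0$ such that $v^T\nabla^2f(x)v\ge m\|v\|^2$ for all $x,v\in\mathbb R^n$.

**Theorem 4.2** *If (H4) and (3) hold, then $\{x_k\}$ converges at least R-linearly to the unique minimizer $x^*$ of $f$.*

**Proof.** By Taylor's theorem, for all $x,y$,

$$f(y)\ge f(x)+g(x)^T(y-x)+\frac m2\|y-x\|^2. \tag{11}$$

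Taking $x=x_0$ shows that the closed convex set $\mathcal L$ is bounded. Thus $f$ has a minimizer $x^*$, with value $f^*$. Also, $\nabla^2f$ is bounded on $\mathcal L$, which gives (H3). Taking $x=x^*$ in (11) shows that the minimizer is unique and that

$$\frac m2\|x_k-x^*\|^2\le f_k-f^*. \tag{12}$$

For $x=x_k$, the right side of (11) is at least $f_k-\|g_k\|^2/(2m)$, so $\|g_k\|^2\ge2m(f_k-f^*)$. Together with (10) and (3), this yields

$$f_{k+1}-f^*\le(1-2m\eta_0c^2)(f_k-f^*).$$

No iterate is stationary, by (2), so both $f_k-f^*$ and $f_{k+1}-f^*$ are positive. Hence $1-2m\eta_0c^2=\theta^2$ for some $\theta\in(0,1)$. Iterating and using (12), we obtain

$$\|x_k-x^*\|\le\sqrt{2(f_0-f^*)/m}\;\theta^k.\qquad\square$$

## 5. Conclusions

For each of the three modified rules, the quantity $q_k=\min\{t_k,p_k\}$ satisfies

$$p_k\le\Phi(q_k)\qquad\text{and}\qquad \frac\sigma2\,q_k^2\le f_k-f_{k+1}.$$

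These two inequalities replace the three contradiction proofs of [1], as well as its three separate calculations for Lipschitz gradients. Every convergence theorem of that paper follows under its original hypotheses. Uniform or Lipschitz continuity of the gradient is needed only on the level set, and the positive Armijo scalars need only an upper bound.
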